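# Real eigenvalues of sparse non-Hermitian random matrices: the Hatano–Nelson transition on random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the Hatano–Nelson transition on random regular graphs. The model is the partially oriented $2k$-regular ensemble of Neri and Metz, with $k\ge2$ and hopping $e^{\pm g}$, to which we add an i.i.d. real potential with a bounded, compactly supported, almost everywhere continuous density. A variational formula on the Bethe lattice defines a critical field $g_c(E)$. For all but countably many $g>0$ we prove that the limiting density of real eigenvalues equals the Hermitian density of states where $g<g_c(E)$ and vanishes elsewhere. Up to a vanishing fraction, the real eigenvalues are exactly those whose left and right eigenvectors are exponentially localized around a common vertex. Neither the degree nor the disorder has to be large. For strong uniform disorder we compute the mobility edge explicitly.

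***Introduction.*** Asymmetric hopping competes with Anderson localization. Hatano and Nelson [1] added an imaginary vector potential $g$ to a disordered tight-binding model. They predicted that a localized state keeps a real energy up to a critical value of $g$, where it delocalizes and its energy becomes complex. On a ring the critical value is the Lyapunov exponent [2], and the eigenvalues below threshold are exactly real [3]. Reference [3] also gives a sufficient condition for real eigenvalues on tori of higher dimension.

The Hermitian problem is well studied on the Bethe lattice [4,5]. Aizenman and Warzel [6] obtained nearly complementary criteria for localization and delocalization, and Aggarwal and Lopatto [7] established mobility edges at large degree. Liu and Lopatto [8] transferred the latter result to random regular graphs with Gaussian disorder, for averages over spectral windows.

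Less is known when the edges are oriented. Neri and Metz [9] solved the cavity equations of Rogers and Pérez Castillo [10] on a partially oriented regular graph without a potential. They proposed non-Hermitian quantum mechanics and eigenvector localization as the next problems for their ensemble. Localization on directed graphs has since been studied by heuristic and numerical methods [11,12]. Limiting spectra have been obtained rigorously for sparse i.i.d. matrices [13] and for regular digraphs [14], but a limiting spectrum does not tell which eigenvalues are real. To our knowledge, no earlier work proves a threshold for the real spectrum on random regular graphs.

In this work we prove such a threshold for the Neri–Metz ensemble with a random potential, under the assumptions stated in the abstract. Unlike on the ring, the threshold is not the Lyapunov exponent. It results from a balance between the number of paths, their orientation, and the large deviations of the Green function. The proofs are in three supplements.

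***The resolvent equations.*** Fix $k\ge2$ and put $K=2k-1$. Let $\mathcal G$ be uniformly distributed among the oriented simple graphs on $N$ vertices in which every in-degree and every out-degree equals $k$. Let the $V_x$ be i.i.d., independent of $\mathcal G$, with a bounded, compactly supported, almost everywhere continuous density $f$. We study
$$H_{xy}=V_x\delta_{xy}+e^{g}\mathbf 1\{x\to y\}+e^{-g}\mathbf 1\{y\to x\},\tag{1}$$
and write $H_0$ for the case $g=0$. The *height* $h$ of a path is the number of arcs that it follows minus the number that it opposes. The local limit of $\mathcal G$ is the polarized Bethe lattice of [9]. On it, $h(x)$ denotes the height of the path from the root $o$ to $x$.

For $M=H-z$ and $\eta>0$ set
$$\mathcal M=\begin{pmatrix}M&\eta\\-\eta&M^*\end{pmatrix},\qquad \Delta_\eta=\det\mathcal M=\det(M^*M+\eta^2).$$
The $2\times2$ block of $\mathcal M^{-1}$ at a vertex $x$ is $\left(\begin{smallmatrix}\gamma&-a\\ b&\bar\gamma\end{smallmatrix}\right)$, where $a$, $b$ and $\gamma$ are the $xx$ entries of
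$$\eta(M^*M+\eta^2)^{-1},\qquad \eta(MM^*+\eta^2)^{-1},\qquad M^*(MM^*+\eta^2)^{-1}.$$

On the lattice, the *message* of a vertex $x$ is the triple $(a_x,b_x,\gamma_x)$ computed in the branch rooted at $x$. Its *type* $\sigma_x=\pm1$ is the height of the step from the parent to $x$. A vertex has $k$ children of its own type and $k-1$ of the other, while the root has $k$ of each. Schur's formula gives the equations of [9,10]:
$$\begin{gathered}A=\eta+\sum_x e^{2g\sigma_x}a_x,\quad B=\eta+\sum_x e^{-2g\sigma_x}b_x,\quad Z=V-z-\sum_x\gamma_x,\\ D=AB+|Z|^2,\qquad (a,b,\gamma)=(A,B,\bar Z)/D.\end{gathered}\tag{2}$$
The sums run over the children. On the lattice we also define
$$\mathcal L_\eta(z)=\tfrac12\mathbb E\langle\delta_o,\log(M^*M+\eta^2)\delta_o\rangle,\qquad \mathcal L=\lim_{\eta\downarrow0}\mathcal L_\eta .$$

***The critical field and the real spectrum.*** For real $z=E$ and $\eta=a=b=0$, Eqs. (2) reduce to the Hermitian equation [4]
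$$\Gamma\overset{d}{=}\Big(V-E-\sum_{i=1}^K\Gamma_i\Big)^{-1},\tag{3}$$
where the $\Gamma_i$ are independent copies of $\Gamma$. A *real solution* is a law $\nu$ on $\mathbb R$ that satisfies (3). Given one, let $U_1,U_2,\dots$ be independent copies of $U=V-E-\sum_{i=1}^{K-1}\Gamma_i$, and put
$$T_n=T(U_1)\cdots T(U_n),\quad T(u)=\begin{pmatrix}u&-1\\1&0\end{pmatrix},\quad \varphi(s)=\lim_{n\to\infty}\frac1n\log\mathbb E\|T_n\|^{-s}.$$
By supermultiplicativity the limit exists and is a supremum. The functions under the limit are convex and nonincreasing in $s\ge0$, with slope at least $-\mathbb E\log\|T_1\|>-\infty$. Hence the convergence is uniform on $[0,1]$.

The orientation enters through the Perron eigenvalue of $\mathcal K(t)=\left(\begin{smallmatrix}ke^t&(k-1)e^{-t}\\(k-1)e^t&ke^{-t}\end{smallmatrix}\right)$,
$$\kappa(t)=k\cosh t+\sqrt{k^2\sinh^2t+(k-1)^2}.$$
On the lattice, $\sum_{|x|=n}e^{th(x)}$ is comparable to $\kappa(t)^n$, locally uniformly in $t$. The constant that fixes the ellipse in [9] is $\kappa(2g)$. We set
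$$\Phi_\nu(g)=\min_{0\le s\le1}\big[\varphi(s)+\log\kappa(sg)\big].\tag{4}$$
Since $\kappa(0)=K>1$, the inequality $\Phi_\nu(g)\le0$ implies $\Phi_\nu(g')<0$ for $0\le g'<g$.

Consider the Green function of $H_0$ at the root of a branch, at energy $E+iy$. If its law converges as $y\downarrow0$ to a law on $\mathbb R$, call that real solution $\nu_E$ and define
$$g_c(E)=\sup\{g\ge0:\Phi_{\nu_E}(g)<0\},\qquad \rho_0(E)=\mathbb E f\Big(E+\sum_{i=1}^{2k}\Gamma_i\Big).\tag{5}$$
We put $g_c(E)=0$ if the set is empty or $\nu_E$ does not exist. Where $\nu_E$ exists, $\rho_0$ is almost everywhere the density of states of $H_0$; see (S3).

We call $g>0$ *regular* if $\{E:g_c(E)=g\}$ has Lebesgue measure zero. These sets are disjoint, so all but countably many $g$ are regular. An eigenvalue is *$\ell$-localized at $x$* if it has right and left eigenvectors $\psi,\chi$ with
$$\psi(x)=\chi(x)=1,\qquad \sum_v e^{d(x,v)/\ell}\big(|\psi(v)|+|\chi(v)|\big)\le\ell,\qquad |\chi^T\psi|\ge1/\ell .$$
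It is *$\ell$-localized* if this holds at some vertex.

**Theorem.** *Let $k$ and $f$ be as above and let $g>0$ be regular. The empirical spectral measure of $H$ converges weakly in probability to the measure $\mu_g$ with logarithmic potential $\mathcal L$, and the following hold.*

*(a) The restriction of $\mu_g$ to the real axis is*
$$\mu_g|_{\mathbb R}=\rho_0(E)\,\mathbf 1\{g<g_c(E)\}\,dE .\tag{6}$$

*(b) For every Borel set $I\subset\mathbb R$, $N^{-1}\#\{\text{eigenvalues in }I\}\to\mu_g(I)$ in probability.*

*(c) $\lim_{\ell\to\infty}\limsup_{N}N^{-1}\mathbb E\,\#\{\text{real eigenvalues that are not }\ell\text{-localized}\}=0$.*

*(d) For every $\ell$, $N^{-1}\mathbb E\,\#\{\text{non-real eigenvalues that are }\ell\text{-localized}\}\to0$.*

Part (b) counts eigenvalues that are exactly real. For non-regular $g$, the proof places $\mu_g|_{\mathbb R}$ between (6) and the same expression with $g\le g_c(E)$. The minimization in (4) is analogous to the freezing of directed polymers on trees [15]. Two limiting cases help to interpret the result.

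*1. Weak field.* We have $g_c(E)>0$ exactly when $\nu_E$ exists and $\varphi(1)<-\log K$. This is the localization criterion discussed in [6], written with transfer matrices. As $g\downarrow0$, the fraction of real eigenvalues therefore tends to the fraction of Hermitian states that satisfy this criterion.

*2. Strong field.* Let $\gamma_{\rm L}=\lim n^{-1}\mathbb E\log\|T_n\|$ be the Lyapunov exponent. The bounds $\varphi(s)\ge-s\gamma_{\rm L}$ and $\kappa(t)\ge ke^t$ give $g_c\le(\gamma_{\rm L}-\log k)_+$. Since $\gamma_{\rm L}$ is bounded on the spectrum of $H_0$, only $o(N)$ eigenvalues are real once $g$ is large.

***The mobility edge at strong disorder.*** As an application, let $V$ be uniform on $[-W,W]$.

**Corollary.** *For fixed $|x|<1$, as $W\to\infty$, $g_c(xW)=\log W-\beta_k(x)+o(1)$, where*
$$\beta_k(x)=\min_{0<s<1}\frac{\log (k\,\mathsf M_x(s))}{s},\qquad \mathsf M_x(s)=\frac{(1+x)^{1-s}+(1-x)^{1-s}}{2(1-s)} .$$

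The function $\beta_k$ decreases strictly with $|x|$, so the center of the band leaves the real axis first. For regular $g=\log W-\beta_k(x_0)+o(1)$ with $0<x_0<1$, the real eigenvalues form two wings, asymptotically $x_0W<|E|<W$. The fraction of the spectrum in the wings tends to $1-x_0$.

*Proof.* The map in (3) is weakly continuous and preserves the compact convex set of laws on $\mathbb R$ with $\mathbb P(|\Gamma|>t)\le1/(Wt)$ for all $t$. A real solution therefore exists by the Schauder–Tychonoff theorem. For every real solution at $E=xW$, the variable $U/W$ converges in law to $v-x$, where $v$ is uniform on $[-1,1]$. Moreover $\mathbb E|v-x|^{-s}=\mathsf M_x(s)$.

Fix $s\in(0,1)$. Let $w(t)=1$ for $|t|\le1$ and $w(t)=1/((1-s)\mathsf M_x(s))\ge1$ otherwise. For $t'=1/(U-t)$ we have, uniformly in $t$,
$$\mathbb E\,|t'|^sw(t')\le\mathbb E|U-t|^{-s}+C/W\le W^{-s}(\mathsf M_x(s)+o(1))\,w(t).$$
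Iterate this bound starting from $t=0$. The product of the iterates is $1/(T_n)_{11}$, so $e^{\varphi(s)}\le W^{-s}(\mathsf M_x(s)+o(1))$.

Now put $g=\log W-\beta$ and use $\kappa(t)\sim ke^t$. If $\beta>\beta_k(x)$, then $\Phi_\nu(g)<0$ for large $W$, and $\nu=\nu_E$ by Lemma 3(c) below.

Conversely, suppose that $\Phi_\nu(g)\le0$ along a sequence $W\to\infty$, with minimizers tending to $s$. Since $e^{\varphi(s')}\ge\mathbb E(1+|U|)^{-s'}$ for all $s'$, Fatou's lemma gives $k\mathsf M_x(s)e^{-s\beta}\le1$. This excludes $s=0$ and $s=1$, and forces $\beta\ge\beta_k(x)$. ∎

***Conclusions.*** For the matrices (1) and all but countably many $g$, the Hermitian problem on the Bethe lattice determines the limiting density of real eigenvalues, and reality coincides with localization up to a vanishing fraction of the spectrum. Part (d) only excludes joint exponential localization. We do not prove that the eigenvectors of non-real eigenvalues spread over the whole graph. The local statistics near the mobility edge and the regularity of $g_c$ also remain to be studied.

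**References**

[1] N. Hatano and D. R. Nelson, Phys. Rev. Lett. 77, 570 (1996).
[2] I. Ya. Goldsheid and B. A. Khoruzhenko, Phys. Rev. Lett. 80, 2897 (1998).
[3] I. Goldsheid and S. Sodin, arXiv:1707.02181.
[4] R. Abou-Chacra, P. W. Anderson and D. J. Thouless, J. Phys. C 6, 1734 (1973).
[5] M. Aizenman and S. Molchanov, Commun. Math. Phys. 157, 245 (1993).
[6] M. Aizenman and S. Warzel, J. Eur. Math. Soc. 15, 1167 (2013).
[7] A. Aggarwal and P. Lopatto, *Mobility edge for the Anderson model on the Bethe lattice*, preprint (2025).
[8] S. Liu and P. Lopatto, arXiv:2603.14230.
[9] I. Neri and F. L. Metz, Phys. Rev. Lett. 109, 030602 (2012).
[10] T. Rogers and I. Pérez Castillo, Phys. Rev. E 79, 012101 (2009).
[11] F. L. Metz and I. Neri, arXiv:2007.13672.
[12] D. Kochergin, I. M. Khaymovich, O. Valba and A. Gorsky, arXiv:2309.05691.
[13] A. Sah, J. Sahasrabudhe and M. Sawhney, arXiv:2310.17635.
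[14] Y. He and J. Huang, arXiv:2609.05297.
[15] B. Derrida and H. Spohn, J. Stat. Phys. 51, 817 (1988).
[16] N. C. Wormald, *Models of random regular graphs*, in Surveys in Combinatorics (1999).
[17] H.-Y. Wang, F. Song and Z. Wang, Phys. Rev. X 14, 021011 (2024).
[18] O. J. Heilmann and E. H. Lieb, Commun. Math. Phys. 25, 190 (1972).
[19] C. D. Godsil, J. Graph Theory 5, 285 (1981).
[20] A. Barvinok, *Combinatorics and Complexity of Partition Functions* (Springer, 2016).
[21] J. Banks, J. Breuer, J. Garza-Vargas, E. Seelig and B. Simon, Proc. Natl. Acad. Sci. USA 121 (2024).
[22] R. Durrett and T. M. Liggett, Z. Wahrsch. Verw. Gebiete 64, 275 (1983).

---

# Supplemental material 1: Convergence of the spectrum

## 1. Introduction

All proofs use the configuration model, in which the $kN$ outgoing half-edges are matched uniformly with the $kN$ incoming ones. Loops and double edges count as cycles, and their contributions to $H$ add up. By the standard Poisson approximation for short cycles [16], the number of vertices on cycles of length at most $L$ is tight, and the graph is simple with probability bounded below. Conditioning on simplicity gives the ensemble of the main text and preserves every assertion of the theorem.

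We write *w.h.p.* for "with probability tending to one". Constants may depend on $k$, $f$, $g$, the spectral parameter and a fixed exponent $s$. Four elementary facts will be used.

*Expansion.* Exactly $j$ arcs leave a given set of $n$ vertices with probability $\binom{kn}{j}\binom{k(N-n)}{j}/\binom{kN}{kn}$. The denominator is at least $\binom Nn^2$. For small $c$, summing over $j\le cn$ and over all sets of size $n\le N/2$ gives at most $\sum_{n\le N/2}(n/N)^{n/2}=o(1)$. Thus $\mathcal G$ is an expander w.h.p.

*Locality.* Fix $\eta>0$. The entries of $\mathcal M^{-1}$ and of $\log(M^*M+\eta^2)$ at a vertex or an edge are uniformly approximated by functions of a large ball around it. This follows by polynomial approximation. In particular $(2N)^{-1}\log\Delta_\eta\to\mathcal L_\eta$ in probability.

*Fractional moments* [5]. Let $p\not\equiv0$ be a polynomial that is affine in each $V_x$, and let $0<s<1$. For a set $I$ and deterministic $e_x\ge0$,
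$$\mathbb E\Big|\frac{\partial_Ip}{p}\Big|^s\le C^{|I|},\qquad \mathbb E\Big|\frac{p(V-ie)}{p(V)}-1\Big|^s\le\prod_x(1+Ce_x^s)-1 .\tag{S1}$$
It suffices to average over $x\in I$, respectively over the support of $e$. For the first bound, telescope the ratio into factors of the form $1/(V_x-\zeta)$ and integrate them in order. The second follows by expanding in $e$. Likewise, (2) and (3) give $\mathbb P(|\gamma|>t)\le C/t$ and $\mathbb P(|\Gamma|>t)\le C/t$.

*Edge factors.* At the root, let $D^x$ be the quantity $D$ with the neighbor $x$ omitted. Let $(a,b,\gamma)$ and $(a',b',\gamma')$ be the messages of types $+$ and $-$ on the edge $e=ox$. Expanding (2) gives $D=D^xD_e$, where
$$D_e=1-2\operatorname{Re}(\gamma\gamma')+(ab+|\gamma|^2)(a'b'+|\gamma'|^2)+e^{2g}ab'+e^{-2g}a'b\ \ge\ |1-\gamma\gamma'|^2.\tag{S2}$$
On a finite tree, $\Delta_\eta$ is $D_e$ times the determinants of the two components left by removing $e$.

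## 2. Removal of the regularizer

**Lemma 1.** *For every $z$, $N^{-1}\log|\det M|\to\mathcal L(z)$ in probability.*

*Proof.* The upper bound follows from $|\det M|^2\le\Delta_\eta$. For the lower bound we minimize over imaginary gauge transformations, in the spirit of [17]. Fix an expander $\mathcal G$ and $\eta\le1$. For $\phi\in\mathbb R^N$, the Cauchy–Binet formula gives
$$\Delta_\eta(\phi):=\det\begin{pmatrix}M&\eta e^{\phi}\\-\eta e^{-\phi}&M^*\end{pmatrix}=\sum_{|I|=|J|}\eta^{2|I|}e^{\phi(I)-\phi(J)}|\det M_{I^c,J^c}|^2 .$$
Put $\Psi_\eta=\inf_\phi\log\Delta_\eta(\phi)$.

*Step 1: $\Psi_\eta\ge2N\mathcal L-o(N)$ in probability.* Greedily choose an induced matching that carries a fixed fraction of $\sum_e|\nabla_e\phi|$. Take for $I^c$ the endpoints with the smaller value of $\phi$, and for $J^c$ the other endpoints. This single term shows that
$$\log\Delta_\eta(\phi)\ge c\sum_e|\nabla_e\phi|-C_\eta N .$$
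Hence a minimizer $\phi$ exists. Normalize it to have median zero. Since $\Psi_\eta\le CN$, expansion gives $\sum_x|\phi_x|\le C_\eta N$.

Given $t_1>1$, there is therefore $t\in[1,t_1]$ such that $F=\{x:|\phi_x|>t\}$ satisfies $t|F|\le C_\eta N/\log t_1$. Put $\eta'=\eta e^{-t}$, and let $\Delta^F$ denote the determinant with the vertices of $F$ deleted. Keeping only the terms with $I,J\supset F$, we get
$$\Delta_\eta(\phi)\ge\eta^{2|F|}\Delta^F_{\eta'}(0)\ge\eta^{2|F|}(\eta'/C)^{2|F|}\Delta_{\eta'}(0).$$
The last inequality holds because the Schur complement on $F$ has norm at most $C/\eta'$. Thus
$$\Psi_\eta\ge\log\Delta_{\eta e^{-t_1}}(0)-C_\eta N/\log t_1 .$$
Let $N\to\infty$ and then $t_1\to\infty$.

*Step 2: $\mathbb E(\Psi_\eta-\log|\det M|^2)\le CN\eta^{1/4}$.* At the minimizer, let $\pi$ be the probability on pairs $(I,J)$ that is proportional to the terms of the sum. Stationarity in $\phi$ gives $\pi(x\in I)=\pi(x\in J)=:p_x$. Also $\eta\,\partial_\eta\Psi_\eta=2\sum_xp_x$ for almost every $\eta$.

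The block of the inverse matrix at $x$ still has the form $\left(\begin{smallmatrix}\gamma&-a\\ b&\bar\gamma\end{smallmatrix}\right)$. Differentiating the determinant gives
$$p_x^2=\eta^2ab\le\eta^2(ab+|\gamma|^2)=\pi(x\in I\cap J).$$

Now let $V_x$ be complex. For $x\notin I\cup J$, merge the terms $(I,J)$ and $(I\cup\{x\},J\cup\{x\})$. As a function of $V_x$, each resulting term is either constant or proportional to $|V_x-\zeta|^2+\eta^2$ for some $\zeta$. Apply Jensen's inequality with respect to $\pi$. Any change of $\phi$ drops out by stationarity, so
$$\Psi_\eta(V_x')-\Psi_\eta(V_x)\ge\mathbb E_\pi\log\frac{|V_x'-\zeta|^2+\eta^2}{|V_x-\zeta|^2+\eta^2},$$
where constant terms contribute zero. Being also upper semicontinuous, $\Psi_\eta$ is subharmonic in $V_x$. It grows at most like $2\log|V_x|$, so its Riesz mass is at most 2.

Put $u=|V_x-\zeta|/\eta$ and $q=1/(1+u^2)$, with $q=0$ for constant terms. Then $\mathbb E_\pi q=\pi(x\in I\cap J)$. On the circle $|V'_x-V_x|=\eta$, the logarithm above has mean
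$$\log\frac{u^2+2+\sqrt{u^4+4}}{2(1+u^2)}\ge\log(1+q^2)\ge q^2/2 .$$
So the circle mean of $\Psi_\eta$ exceeds its central value by at least $p_x^4/2$. By Jensen's formula this excess is the integral of $\log_+(\eta/|V_x-\zeta'|)$ against the Riesz measure. Its average over $V_x$ is at most $4\|f\|_\infty\eta$.

Hence $\mathbb Ep_x\le C\eta^{1/4}$. Since $\Psi_\eta\to\log|\det M|^2$ as $\eta\downarrow0$, integration in $\eta$ proves Step 2. The lemma follows from the two steps and Markov's inequality. ∎

The functions $N^{-1}\log|\det(H-z)|$ are uniformly bounded in $L^2_{\rm loc}$. Lemma 1 therefore gives weak convergence in probability of the spectrum to a measure $\mu_g$. The function $\mathcal L$ is a decreasing limit of subharmonic functions, so it equals the logarithmic potential of $\mu_g$ everywhere. It is finite because $\mathbb E\log|\det M|\ge-CN$, as one sees by integrating the $V_x$ one at a time.

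## 3. The mass of the real axis

Let $z=E+iy$ with $y>0$, and write $m=\operatorname{Im}\gamma\ge0$. Then $\partial_y\mathcal L_\eta=\mathbb Em_o$. At the root put $X+iY=z+\sum_x\gamma_x$. Averaging over $V_o$ gives
$$\mathbb E_{V_o}m_o=\int\frac{Y\,f(v)\,dv}{AB+Y^2+(v-X)^2}\le\frac{\pi\|f\|_\infty Y}{\sqrt{AB+Y^2}}.\tag{S3}$$
With $A=B=0$ and $Y\to0$, the same integral identifies $\rho_0$ as the Hermitian density of states.

**Lemma 2.** $\mu_g|_{\mathbb R}\le\pi^{-1}\big(\limsup_{y,\eta\downarrow0}\mathbb Em_o\big)\,dE$.

*Proof.* Let $\chi\ge0$ be continuous with compact support. The function $\lambda\mapsto\int\chi(E)\log|E-\lambda|\,dE$ is even and Lipschitz in $\operatorname{Im}\lambda$. It is smooth off the real axis, and its one-sided normal derivative on the axis is $\pi\chi$. Since $\mu_g$ is invariant under conjugation, dominated convergence gives
$$\pi\int_{\mathbb R}\chi\,d\mu_g=\lim_{y\downarrow0}\frac1y\int\chi(E)\,[\mathcal L(E+iy)-\mathcal L(E)]\,dE .$$
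The bracket equals $\lim_{\eta\downarrow0}\int_0^y\mathbb Em_o\,dy'$. By (S3) the integrand is bounded, so Fatou's lemma concludes the proof. ∎

---

# Supplemental material 2: The trivial solution, $g<g_c(E)$

## 1. Introduction

In this supplement $z=E$ is real, and $\nu$ is a real solution with $\Phi_\nu(g)<0$. We fix $s\in(0,1)$ such that $\kappa(sg)e^{\varphi(s)}<1$. Put $G=(H-E)^{-1}$ and define $\xi$ by $1/G(1,1)=V_1-\xi(E)$. The rational function $\xi$ does not depend on $V_1$, and
$$\xi'(E)=\sum_vG(1,v)G(v,1)/G(1,1)^2 .$$

**Proposition A.** *For some $\alpha>0$, the variables $\sum_ve^{\alpha d(1,v)}(|G(1,v)|+|G(v,1)|)$ are tight. Moreover $\xi(E)$ converges in law to $E+\sum_{i=1}^{2k}\Gamma_i$, and $\xi'(E)\ge1/2$ w.h.p.*

The proof compares $\det M$ with the matching polynomial [18,19], which does not depend on $g$:
$$Q(\mathcal G)=\sum_{\text{matchings}}(-1)^{\#\text{edges}}\prod_{x\text{ unmatched}}(V_x-E).$$
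The ratios $\Gamma(x;\mathcal G)=Q(\mathcal G-x)/Q(\mathcal G)$ satisfy, on every graph,
$$\Gamma(x;\mathcal G)^{-1}=V_x-E-\sum_{v\sim x,\ v\ne x}\Gamma(v;\mathcal G-x).\tag{S4}$$
Replace $V$ by $V-ie$ with $e\ge0$. By induction all these ratios then have nonnegative imaginary part. Consequently $|Q|$ is nondecreasing in each $e_x$.

## 2. Insensitivity to the boundary

Let $\Gamma_j=1/(U_j-\Gamma_{j+1})$ for $j\le n$, where $\Gamma_{n+1}$ is either zero or independent with law $\nu$. We claim that
$$\mathbb E|\Gamma_1\cdots\Gamma_n|^s\le Ce^{n\varphi(s)}.\tag{S5}$$
For $n\ge2$ the reciprocal of the product is $(U_1,-1)\,T(U_2)\cdots T(U_{n-1})\,(U_n-\Gamma_{n+1},1)^T$. We have $\int f(v)|v-t|^{-s}dv\le C(1+|t|)^{-s}$ and $\mathbb E|\Gamma|^s<\infty$. These imply $\mathbb E|\alpha U+\beta|^{-s}\le C(|\alpha|+|\beta|)^{-s}$, and likewise for $U-\Gamma$. Averaging over the two ends leaves $C\,\mathbb E\|T_{n-2}\|^{-s}$, which proves (S5).

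Take a fixed finite tree, called the *core*, and attach branches of the lattice to some of its vertices. *Depth* means distance to the core. Cut the branches at depth $R+1$, and give the vertices of depth $R$ auxiliary independent variables $\Gamma_u$ with law $\nu$.

Let $\tilde J$ be the adjacency matrix of the vertices of depth at most $R$, plus the diagonal that equals $V_u-E$ at depths less than $R$ and $1/\Gamma_u$ at depth $R$. For $v$ in the core put $\psi_v=\tilde J^{-1}\delta_v$, extended by zero. By (3), the law of these vectors on the core does not depend on $R$.

For $u$ of depth $R$ or $R+1$, with parent $u^-$, set
$$e_u=\sum_{v\in\text{core}}\big(|\psi_v(u)|+|\psi_v(u^-)|\big),$$
and set $e_u=0$ elsewhere. The $e_u$ do not depend on the potentials at depths $R$ and $R+1$.

**Lemma 3.** *(a) As $R\to\infty$, $\sum_u(e^{g|h(u)|}e_u)^s\to0$ in probability.*

*(b) Suppose that $\sum_ue_u\le1$. Let $J$ be the adjacency matrix of the whole tree plus a diagonal. Assume that the diagonal equals $V_u-E-ie_u$ up to depth $R$ and has imaginary part at most $-e_u$ at depth $R+1$. If $J$ is invertible, then $|J^{-1}(v,v')-\tilde J^{-1}(v,v')|\le C\sum_ue_u$ on the core.*

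*(c) A real solution with $\Phi_\nu(0)<0$ equals $\nu_E$.*

*Proof.* (a) Up to sign, $\psi_v(u)$ is the value of $\psi_v$ at the base of the branch times a product as in (S5). The sum of the $s$-th moments of these products, weighted by $e^{sg|h|}$, is at most $C(\kappa(sg)e^{\varphi(s)})^R$.

(b) We have $J\psi_v=\delta_v+r_v$ with $|r_v(u)|\le Ce_u$. Since $J$ is symmetric,
$$J^{-1}(v,v')=\psi_{v'}(v)-\psi_v^Tr_{v'}+r_v^TJ^{-1}r_{v'} .$$
The inequality $-\operatorname{Im}J\ge e$ gives $\|e^{1/2}J^{-1}e^{1/2}\|\le1$, where $e$ is regarded as a diagonal matrix. Both error terms are therefore at most $C\sum_ue_u$.

(c) Let $\nu'$ be any solution of (3) on the closed upper half-plane. Take for the core one vertex with $K$ branches, and feed independent variables of law $\nu'$ into the recursion at depth $R+2$. The value at the root has law $\nu'$ and is a ratio of two multi-affine polynomials.

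By (a) with $g=0$ and by (S1), replacing $V$ with $V-ie$ changes this value by a factor that tends to one in probability. By (b), the new value is close to $\tilde J^{-1}(o,o)$, which has law $\nu$. Hence $\nu'=\nu$.

Finally, the laws at $E+iy$ are tight and their limit points solve (3). They therefore converge to $\nu$. ∎

## 3. Short configurations

Let $\mathcal G_L$ be $\mathcal G$ with all vertices on cycles of length at most $L$ deleted, so that $\mathcal G_0=\mathcal G$. A *configuration* $S$ is a vertex-disjoint family of oriented cycles, possibly together with one oriented path that starts or ends at vertex 1. Cycles and paths may oppose arcs. Let $\|S\|$ be the number of edges of $S$ and $h(S)$ its total height, and put
$$\omega_L(S)=e^{gh(S)}\,Q(\mathcal G_L-S)/Q(\mathcal G_L).$$

Expand determinants over permutations and collect the fixed points and the matched edges into $Q$. Writing $M_L$ for the restriction of $M$ to $\mathcal G_L$, this gives
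$$\frac{\det M_L}{Q(\mathcal G_L)}=\sum_{S\text{ without path}}\pm\omega_L(S),\qquad \frac{G(1,v)\det M}{Q(\mathcal G)}=\sum_{S\text{ with a path from }1\text{ to }v}\pm\omega_0(S),\tag{S6}$$
and similarly for $G(v,1)$. The empty configuration contributes 1 to the first sum.

**Lemma 4.** *There are $C,c>0$ independent of $L$, and numbers $\delta_L>0$, such that*
$$\mathbb E\sum_{S\subset\mathcal G_L,\ \|S\|=j}|\omega_L(S)|^s\le Ce^{-cj}\qquad\text{for }j\le\delta_LN .$$

*Proof.* Fix a small $\varepsilon>0$. We choose, in this order, a block length $n$, a tolerance $\varepsilon'$, a radius $R$ and $\delta=\delta_L$. Condition on the presence of $S$ in $\mathcal G$.

*Geometry.* Each component of $S$ with $\ell$ vertices contains $\lfloor(\ell-1)/(n+1)\rfloor$ disjoint *blocks* of $n$ consecutive vertices, each flanked on both sides by vertices that lie in no block. Explore the graph from all blocks, breadth first, pairing the free half-edges up to distance $R+L+1$.

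A *collision* is a pairing with a vertex of $S$ or with a vertex that was already discovered. A block is *spoiled* if a collision has an endpoint in the tree explored from it. There are at most $C_1j$ pairings, and each is a collision with conditional probability at most $C_1\delta$, where $C_1=C_1(R,L)$. For fixed $t\ge1$ and small $\delta$ it follows that
$$\mathbb E\,t^{\#\text{spoiled}}\le(1+C_1\delta t^2)^{C_1j}\le e^{\varepsilon j}.\tag{S7}$$

The unspoiled blocks are the cores of disjoint trees as in Section 2. If $S\subset\mathcal G_L$, these trees lie in $\mathcal G_L$ up to depth $R+1$. Indeed, a cycle of length at most $L$ avoids $S$, so it could meet such a tree only by lying inside one explored branch.

*Potentials.* Fix the graph. First delete all vertices of $S$ that are not in unspoiled blocks, and call the result $\mathcal G'$. By (S1), averaging over their potentials costs a factor $C$ per vertex. It remains to estimate $\mathbb E|Q(\mathcal G_L-S)/Q(\mathcal G')|^s$.

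Introduce independent auxiliary variables in each tree. Call a block *good* if $\sum_ue_u^s\le\varepsilon'$ in its tree, and *bad* otherwise. Split the expectation according to the set of bad blocks. Let $\mathcal G''$ be $\mathcal G'$ without the bad blocks, and let $e$ be the sum of the vectors $(e_u)$ of the good trees. By the monotonicity of $|Q|$,
$$\Big|\frac{Q(\mathcal G_L-S)}{Q(\mathcal G')}\Big|\le\Big|\frac{Q(\mathcal G'')}{Q(\mathcal G')}\Big|\cdot\Big|\frac{Q(\mathcal G'';V-ie)}{Q(\mathcal G'';V)}\Big|\cdot\Big|\frac{Q(\mathcal G_L-S;V-ie)}{Q(\mathcal G'';V-ie)}\Big| .$$

Telescope the last ratio over the good blocks. For a block $v_1,\dots,v_n$, iterate (S4) down to depth $R+1$. This shows that its factor is $\pm J^{-1}(v_1,v_n)$ for a matrix $J$ as in Lemma 3(b). The $s$-th power of the factor is thus at most $|\tilde J^{-1}(v_1,v_n)|^s+C\varepsilon'$. This bound and the property of being good depend only on the auxiliary variables and the potentials at depths less than $R$ in that tree. We now average in three stages.

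1. Average over the potentials on the bad blocks themselves. These enter only the first ratio and the events that the blocks are bad. By (S1) with an exponent $s'\in(s,1)$ and Hölder's inequality, each bad block contributes $C^n\,\mathbb P(\text{bad}\mid\text{the rest of its tree})^{1-s/s'}$.
2. Average over the potentials at depths $R$ and $R+1$ of the good trees. These now enter only the second ratio. By (S1), each good block contributes at most $e^{C\varepsilon'}$.
3. The remaining factors are independent from tree to tree.

Summing over the sets of bad blocks and using (S5), we obtain for each unspoiled block the factor
$$C^n\,\mathbb P(\text{bad})^{1-s/s'}+e^{C\varepsilon'}\big(Ce^{n\varphi(s)}+C\varepsilon'\big)\le C_2e^{n\varphi(s)} .$$
Here $\varepsilon'$ is small, $R$ is large by Lemma 3(a), and $C_2$ does not depend on $n$. Choose $n$ large and use (S7). Conditionally on $S\subset\mathcal G$, this yields
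$$\mathbb E\,\mathbf 1\{S\subset\mathcal G_L\}\Big|\frac{Q(\mathcal G_L-S)}{Q(\mathcal G_L)}\Big|^s\le C_n^{\#\text{components}}\,e^{(\varphi(s)+2\varepsilon)j},$$
where $C_n$ is an integer that does not depend on $L$.

*Counting.* Any $j$ prescribed pairings occur with probability at most $(kN-j)^{-j}$. Summing $e^{sgh}$ over the choices of half-edges along a cycle of length $\ell$ gives $k^\ell\operatorname{tr}\mathcal K(sg)^\ell\le2(k\kappa(sg))^\ell$. Along a path with $\ell$ edges it gives at most $C(k\kappa(sg))^\ell$. Furthermore, for integer $t\ge1$,
$$\frac1{i!}\sum_{\pi\in\mathfrak S_i}t^{\#\text{cycles}(\pi)}=\binom{i+t-1}{i}\le(i+1)^t .$$
The expectation in the lemma is therefore at most
$$C(j+1)^{2C_n+1}\big[\kappa(sg)e^{\varphi(s)+2\varepsilon}/(1-\delta)\big]^j .$$
For small $\varepsilon$ and $\delta$ this decays exponentially, at a rate independent of $L$. ∎

## 4. Long configurations

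Give each arc $e$ a complex field $\theta_e$. Let $M(\theta)$ have hopping $e^{\theta_e}$ along the arc and $e^{-\theta_e}$ against it. Fix $\varepsilon>0$ with $\kappa(sg)e^{\varphi(s)+s\varepsilon}<1$, and let $\Theta$ be the set of fields with $|\operatorname{Re}\theta_e-g|\le\varepsilon$ for all $e$.

**Lemma 5.** *Fix $r$ and $\varepsilon'>0$. W.h.p., for all $\theta\in\Theta$, every minor of $M(\theta)$ with at most $r$ deleted rows has modulus at most $e^{\varepsilon'N}|Q(\mathcal G)|$.*

*Proof.* By the Cauchy–Binet formula, such a minor is at most $\eta^{-r}(\det\mathcal M(\theta))^{1/2}$ for $\eta\le1$. We may assume that $|\operatorname{Im}\theta_e|\le\pi$. Interpolate along $\tau\theta$ for $0\le\tau\le1$.

The gradient of $\log\det\mathcal M$ in $\theta_e$ is a combination of entries of $\mathcal M^{-1}$ at $e$. By locality, up to a total error $o(N)$ in mean, these gradients can be computed on the lattice. There (2) and (S2) hold with $g$ replaced by $\tau\operatorname{Re}\theta_e$ on each edge. The gradient is then at most
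$$C\min\{1,\ (ab'+a'b)/|1-\gamma\gamma'|^2\}.\tag{S8}$$

By Kolmogorov's extension theorem, a branch carries variables $\Gamma_x$ of law $\nu$ that satisfy (3) as an identity at every vertex. Multiplying them along the paths from the root $o$, with alternating signs, gives a solution $\psi$ of $(H_0-E)\psi=\delta_o$. Its gauge transforms $\psi^\pm$ solve $M(\tau\theta)\psi^+=\delta_o$ and $M(\tau\theta)^T\psi^-=\delta_o$.

By (S5), the norms $\|\psi^\pm\|$ are bounded by an almost surely finite $\Lambda$, uniformly in $\tau$ and $\theta$. Substituting these solutions into the definitions of $a$, $b$ and $\gamma$ gives $a,b\le\eta\Lambda^2$ and
$$|\gamma-\Gamma_o|=\eta^2|\langle\delta_o,(M^*M+\eta^2)^{-1}\psi^+\rangle|\le\sqrt{\eta a}\,\Lambda\le\eta\Lambda^2 .$$
The two values of $\Gamma$ on an edge almost surely have product different from 1. So the supremum of (S8) over $\tau$ and $\theta$ tends to zero in mean as $\eta\downarrow0$. Therefore
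$$\lim_{\eta\downarrow0}\limsup_N\frac1N\,\mathbb E\sup_{\theta\in\Theta}\Big|\log\frac{\det\mathcal M(\theta)}{\det\mathcal M(0)}\Big|=0 .$$

Next, $\det\mathcal M(0)=|\det(H_0-E-i\eta)|^2$. By (S4), the roots of $Q$ in the energy variable are real and bounded. Their power sums agree with the traces of the powers of $H_0$ up to $o(N)$, because only vertices near short cycles contribute differently [19]. Hence
$$\tfrac12\log\det\mathcal M(0)=\log|Q(\mathcal G;V-i\eta)|+o(N)$$
in probability. Finally, (S1) gives $|Q(\mathcal G;V-i\eta)|\le e^{C\eta^sN}|Q(\mathcal G)|$ w.h.p. Take $\eta$ small. ∎

We use the following form of Barvinok's interpolation [20]. For an open set $\Omega\supset[0,1]$ there are $\varrho>1$ and $C$ such that every polynomial $p(t)=\sum_jp_jt^j$ satisfies, for all $J$,
$$|p(1)-p_0|\le\sum_{1\le j\le J}|p_j|+C\varrho^{-J}\sup_\Omega|p| .\tag{S9}$$
To see this, let $w(u)=\log(1-\beta u)/\log(1-\beta)$. For $\beta<1$ close to 1, it maps a closed disc of radius $\varrho>1$ into $\Omega$. Its Taylor coefficients are nonnegative, $w(0)=0$ and $w(1)=1$. Truncating the series of $p\circ w$ at order $J$ and setting $u=1$ gives $p_0+\sum_{1\le j\le J}c_jp_j$ with $0\le c_j\le1$. Cauchy's estimate bounds the remainder.

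## 5. Proof of Proposition A

Insert a factor $t^{\|S\|}$ into the sums (S6). Take $\theta_e=g\pm\zeta$ with independent uniform signs. A configuration uses each of its edges once, while a matched edge carries no field. So the polynomial obtained, evaluated at $t=\cosh\zeta$, is the average of a minor of $M(\theta)$ divided by $Q(\mathcal G_L)$, up to sign.

The set $\{\cosh\zeta:|\operatorname{Re}\zeta|<\varepsilon\}$ is an open neighborhood of $[0,1]$. The number of deleted vertices is tight, so $Q(\mathcal G)/Q(\mathcal G_L)$ is tight by (S4) and (S1). Lemma 5 and (S9) now show that, w.h.p., each sum in (S6) differs from its term of order $t^0$ by at most
$$\sum_{1\le\|S\|\le\delta_LN}|\omega_L(S)|+e^{-c_LN},\tag{S10}$$
where $c_L>0$ and $S$ runs over the configurations of that sum.

Every cycle of $\mathcal G_L$ is longer than $L$. By Lemma 4, $|\det M_L/Q(\mathcal G_L)|\ge1/2$ with probability at least $1-Ce^{-cL}-o(1)$. In the identity
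$$\frac{Q(\mathcal G)}{\det M}=\frac{Q(\mathcal G)}{Q(\mathcal G_L)}\cdot\frac{Q(\mathcal G_L)}{\det M_L}\cdot\frac{\det M_L}{\det M},$$
the first and last factors are tight for fixed $L$, the last by (S1). Since $L$ is arbitrary, $Q(\mathcal G)/\det M$ is tight.

A configuration that joins 1 to $v$ has at least $d(1,v)$ edges, and $d(1,v)\le N$ when $\mathcal G$ is connected. So (S10) with $L=0$, together with Lemma 4, proves the first assertion for small $\alpha$.

Now take for the core the ball of radius $r$ around vertex 1, and measure heights from that vertex. For fixed $R$ the surrounding ball is a tree w.h.p. In it, $(H_0-E)\psi_v=\delta_v+r_v$ with $|r_v(u)|\le Ce_u$. Hence $M^T(e^{gh}\psi_v)=e^{gh}(\delta_v+r_v)$. Pairing with $G(\cdot,1)$ gives
$$\psi_v(1)=e^{gh(v)}G(v,1)+\sum_ue^{gh(u)}r_v(u)G(u,1).$$
The same holds for $G(1,v)$ with $g$ replaced by $-g$.

By tightness and Lemma 3(a), the last sum tends to zero in probability when $N\to\infty$ and then $R\to\infty$. The case $v=1$ gives the limit law of $\xi$. For the other core vertices we get $G(1,v)G(v,1)=\psi_v(1)^2+o(1)$, which is asymptotically nonnegative. By the exponential decay, the vertices outside the core contribute arbitrarily little to $\xi'$ when $r$ is large. Thus $\xi'\ge1-o(1)$ in probability. ∎

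---

# Supplemental material 3: Stability analysis and proof of the theorem

## 1. Introduction

**Proposition B.** *For every $g>0$ and every real $E$,*
$$\limsup_{y,\eta\downarrow0}\mathbb E\,m_o(E+iy,\eta)\le\pi\rho_0(E)\,\mathbf 1\{g\le g_c(E)\}.$$

We fix a sequence $y,\eta\to0$ that realizes the upper limit, and pass to subsequences freely. Subscripts $\pm$ denote types. By the symmetry of (2), $(a_+,b_+,\gamma_+)$ and $(b_-,a_-,\gamma_-)$ have the same law.

## 2. Tightness of the messages

We start from a Bethe formula, analogous to that of [21]. With all quantities taken at the root,
$$2\mathcal L_\eta=\mathbb E\Big[\log D-\tfrac12\sum_{e\ni o}\log D_e\Big].\tag{S11}$$
To prove it, differentiate in $\eta$. The explicit dependence of $\log D$ on $\eta$ gives $\mathbb E(a_o+b_o)=2\partial_\eta\mathcal L_\eta$. Since $D=D^xD_e$, the derivative of $\log D$ through an incoming message equals that of $\log D_e$. The derivative of $\log D_e$ has one incoming and one outgoing part, and these have equal means after summing over the edges. They therefore cancel the remaining terms. Both sides of (S11) are $2\log\eta+o(1)$ as $\eta\to\infty$, which proves the formula.

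The variables $\log|Z|$ are bounded in $L^1$, so $\mathbb E\log D=\mathbb E\log(1+AB)+O(1)$. The same holds for $D^x$, with $A^x,B^x$ denoting the sums without the neighbor $x$. The ratio $(1+AB)/(1+A^xB^x)$ is at most 4 unless $x$ gives the largest term of $A$ or of $B$. There are at most two such neighbors. Since $\mathcal L_\eta\le C$, (S11) yields
$$\mathbb E\min_x\log(1+A^xB^x)\le C .$$

Suppose that two neighbors of type $+$ have $a>t$ and two of type $-$ have $b>t$. Then $\min_xA^xB^x\ge e^{-4g}t^2$. By independence and symmetry,
$$\mathbb P(a_+>t)^4\log(1+e^{-4g}t^2)\le C,$$
and likewise for $a_-$. Hence $a$, $b$, $\gamma$ and $D$ are tight.

We also need tightness relative to the typical size of $a$, as in [6, Section 4.1]. Let $t_*$ be a median of the maximum of independent copies of $a_+$ and $a_-$. Put $\tilde a=a/t_*$ and $\tilde b=b/t_*$. Let $F_\pm$ be the distribution functions of $\log\tilde a_\pm$, and let $F=F_+F_-$.

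Every vertex has children of both types, and $D$ is tight. So for each $\varepsilon>0$ there is $L$ such that $F_\pm(t-L)\le F(t)+\varepsilon$ for all $t$. Any Helly limit therefore satisfies $F_\pm\le F$, and hence $F\le F^2$, at both $-\infty$ and $+\infty$. Since $F(-\infty)\le1/2\le F(+\infty)$, these two values are 0 and 1. Thus $\log\tilde a_\pm$ and $\log\tilde b_\pm$ are tight. The ratio $\eta/t_*$ is bounded, because $\tilde a\ge\eta/(t_*D)$.

We can now pass to the limit in law. The limiting messages satisfy (2) with $y=\eta=0$. They also carry components $\tilde a,\tilde b\in(0,\infty)$ such that, for a constant $\tilde\eta\ge0$,
$$\tilde a=\frac1D\Big(\tilde\eta+\sum_xe^{2g\sigma_x}\tilde a_x\Big),\qquad \tilde b=\frac1D\Big(\tilde\eta+\sum_xe^{-2g\sigma_x}\tilde b_x\Big).\tag{S12}$$

In the limit, $m=0$ exactly when $m_x=0$ for all children. Hence $m$ either vanishes almost surely or is positive almost surely, and the alternative is the same for both types. The same holds for $a$, and $b$ behaves like $a$ by symmetry.

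## 3. The imaginary part vanishes

Suppose that $m>0$ in the limit. Put $r=(\tilde a\tilde b)^{1/2}/m$ and $\chi(r)=r/(1+r)$. For a neighbor $x$ of the root, let $r_x$ refer to the incoming message and $r^x$ to the message sent to $x$. Define
$$\tau_x=m_x\sum_{x'\ne x}m_{x'}/D .$$
This is the product of the imaginary parts of the two messages on the edge, divided by $D_e$. By (S2) it is at most $1/4$.

The two messages are independent and of opposite types, and each type occurs $k$ times among the incoming messages. Therefore
$$\mathbb E\sum_x\tau_x\chi(r^x)=\mathbb E\sum_x\tau_x\chi(r_x).$$

On the other hand, (S12) and the Cauchy–Schwarz inequality give
$$r^x\ge\sum_{x'\ne x}m_{x'}r_{x'}\Big/\sum_{x'\ne x}m_{x'} .$$
Since $\chi$ is increasing and concave,
$$\sum_x\tau_x\chi(r^x)\ge\sum_{x\ne x'}\frac{m_xm_{x'}}{D}\chi(r_{x'})=\sum_x\tau_x\chi(r_x).$$

Equality must therefore hold almost surely in the Cauchy–Schwarz inequality. This forces $\tilde\eta=0$ and $\tilde a/\tilde b=e^{4g\sigma_x}\tilde a_x/\tilde b_x$ for every child $x$. The law of $\log(\tilde a_+/\tilde b_+)$ is then invariant under translation by $4g$, which is impossible. Hence $m=0$.

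If $a,b>0$ in the limit, (S3) gives $\mathbb Em_o\to0$, and Proposition B holds. Otherwise $a=b=0$, and $\gamma=\Gamma$ is real with the same law $\nu$ for both types. This law solves (3), and (S3) gives
$$\limsup\mathbb Em_o\le\pi\rho_\nu,\qquad \rho_\nu=\mathbb Ef\Big(E+\sum_{i=1}^{2k}\Gamma_i\Big).$$
Here we used that $f$ is almost everywhere continuous and that $\sum_i\Gamma_i$ has a density.

It remains to prove that $\rho_\nu>0$ implies $\Phi_\nu(g)\le0$. Indeed, Lemma 3(c) then gives $\nu=\nu_E$, so that $\rho_\nu=\rho_0(E)$ and $g\le g_c(E)$.

## 4. The instability criterion

Assume that $\rho_\nu>0$.

*Step 1: the continuous density of $U$ is everywhere positive.* Write $\Gamma=1/(U-\Gamma')$, and suppose first that $|U|\ge2$ almost surely. Then $|\Gamma'|\le1$ implies $|\Gamma|\le1$. The events $\{|\Gamma|>1\}$ and $\{|\Gamma'|>1\}$ have equal probability, so they coincide almost surely.

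If this event has positive probability, condition on it. The independent variables $U$ and $\Gamma'$ then have a bounded difference, so they are bounded, and
$$\operatorname{Var}(1/\Gamma)=\operatorname{Var}U+\operatorname{Var}\Gamma'>\operatorname{Var}\Gamma .$$
This is impossible, because $t\mapsto1/t$ is 1-Lipschitz on $\{|t|>1\}$. So $|\Gamma|<1$ almost surely.

For independent $\Gamma_1,\Gamma_2$, the event $|1/\Gamma_1-\Gamma_2|\le\varepsilon$ then requires $1\le1/|\Gamma_1|\le1+\varepsilon$ and $|\Gamma_2|\ge1-\varepsilon$. Its probability is $o(\varepsilon)$. But $\rho_\nu$ is the value at zero of the continuous density of $1/\Gamma_1-\Gamma_2$, so $\rho_\nu=0$, a contradiction.

Hence the support of $U$ contains a point $2\cos\vartheta$ with $\vartheta/\pi$ irrational. The map $t\mapsto1/(2\cos\vartheta-t)$ is conjugate to an irrational rotation of $\mathbb R\cup\{\infty\}$, and it maps the support of $\nu$ into itself. So $\nu$ has full support. It follows that $1/\Gamma=U-\Gamma'$ has a positive density. Then $\nu$ has an almost everywhere positive density, and Step 1 follows from the definition of $U$.

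*Step 2: a bound that is uniform in the initial vector.* Let $q_n(u)=\inf_{|v|=1}\mathbb P(|T_nv|\le e^u)$. We claim that
$$q_{n+4}(u)\ge c\,\mathbb E\min\{1,e^u/\|T_n\|\}\qquad(u\ge0).\tag{S13}$$

First we show that the law of $T_4v$ dominates a fixed multiple of Lebesgue measure on the annulus $1/2\le|w|\le1$.

- With probability bounded below, one matrix sends $v$ to a vector $(p,q)$ with $1\le|p|\le3$ and $|q|\le1$.
- By Step 1, two more matrices produce a density that is bounded below on compact subsets of $\{w_2\ne0\}$.
- The fourth matrix preserves area, and $T(u)^{-1}w=(w_2,uw_2-w_1)$. For $w$ in the annulus, $|uw_2-w_1|\ge1/2$ on one of the intervals $\pm[1,2]$ of values of $u$.

Next let $w$ be a uniform unit vector and $T\in SL_2(\mathbb R)$ with norm $\lambda$. Then $|Tw|^2=\lambda^2\sin^2\vartheta+\lambda^{-2}\cos^2\vartheta$ with $\vartheta$ uniform. For $u\ge0$ this is at most $e^{2u}$ whenever $\sin^2\vartheta\le e^{2u}/(1+\lambda^2)$. This proves (S13).

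*Step 3: a tail estimate.* The argument is related to the tail analysis of smoothing transformations [22]. Put $\hat a=\tilde a/(1+\Gamma^2)$. By (S12), $\hat a$ is a positive variable independent of $V$ divided by $1+Z^2$, so it has no atoms.

Consider a branch whose root $o$ has type $+$, with independent messages at depth $n$. For a vertex $x$ at that depth, let $v_x$ be the unit vector along $(1,\Gamma_x)$. Let $T^{(x)}$ be the product of the transfer matrices along the path from $o$ to the parent of $x$. It has the law of $T_n$ and is independent of the message at $x$.

The identity $T(U)(1,\Gamma')^T=\Gamma^{-1}(1,\Gamma)^T$ and (S12) give
$$\hat a_o\ge e^{2gh(x)}\,\hat a_x/|T^{(x)}v_x|^2 .$$
Let $p=\mathbb P(\hat a_+>t)$. For $x$ of type $+$, the event $\{\hat a_x>t,\ |T^{(x)}v_x|\le e^{gh(x)}\}$ implies $\hat a_o>t$. Two such events occur together with probability at most $p^2$. By Bonferroni's inequality,
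$$p\ge p\sum_xq_n(gh(x))-K^{2n}p^2 .$$
Letting $p\downarrow0$ shows that $\sum_xq_n(gh(x))\le1$.

Apply this at depth $n+4$ to the paths whose first $n$ steps have nonnegative height and whose last four steps are positive. By (S13) and the symmetry $h\mapsto-h$, we obtain on the lattice
$$\sum_{|x|=n}\mathbb E\min\{1,e^{gh(x)}/\|T_n\|\}\le C\qquad\text{for all }n.\tag{S14}$$

*Step 4: large deviations.* Fix $n$, and let $N_n$ be the number of vertices with $|x|=n$. Let $S_j$ be a sum of $j$ independent copies of $gh(x)-\log\|T_n\|$, where $x$ is uniform among these vertices.

Concatenating two sequences of types loses at most a factor $k/(k-1)\le2$ in the number of paths. Together with the submultiplicativity of norms, (S14) at length $nj$ gives
$$(N_n/2)^j\,\mathbb E\min\{1,e^{S_j}\}\le C .$$

Let $s_*$ minimize $\Lambda(s)=\log\mathbb Ee^{sS_1}$ on $[0,1]$, and let $\mathbb E_*$ be the expectation tilted by $e^{s_*S_j}$. Then
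$$\mathbb E\min\{1,e^{S_j}\}=e^{j\Lambda(s_*)}\,\mathbb E_*\min\{e^{-s_*S_j},e^{(1-s_*)S_j}\}.$$
The tilted drift is zero if $0<s_*<1$, nonnegative if $s_*=0$, and nonpositive if $s_*=1$. In each case the law of large numbers shows that the last expectation is $e^{-o(j)}$. Therefore
$$\min_{0\le s\le1}\sum_{|x|=n}e^{sgh(x)}\,\mathbb E\|T_n\|^{-s}\le2 .$$
Take logarithms, divide by $n$ and let $n\to\infty$. This gives $\Phi_\nu(g)\le0$ and proves Proposition B. ∎

## 5. Proof of the theorem

Convergence to $\mu_g$ was proved in Supplement 1. Lemma 2 and Proposition B give
$$\mu_g|_{\mathbb R}\le\rho_0(E)\,\mathbf 1\{g\le g_c(E)\}\,dE .\tag{S15}$$

*Parts (a) and (b).* The discriminant of $H$ is a nonzero polynomial in $V$, so the spectrum is almost surely simple. Let $\Pi_\lambda$ be the spectral projection of $\lambda$. Almost surely, the eigenvalues with $\Pi_\lambda(1,1)\ne0$ are the solutions of $\xi(\lambda)=V_1$, and for them $\Pi_\lambda(1,1)=1/\xi'(\lambda)$.

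Let $F$ be bounded and independent of $V_1$, and let $I\subset\mathbb R$ be a bounded Borel set. The change of variables $V_1=\xi(E)$ gives
$$\mathbb E\sum_{\lambda\in I}|\Pi_\lambda(1,1)|F(\lambda)=\int_I\mathbb E\big[f(\xi(E))F(E)\big]\,dE .\tag{S16}$$

Let $X_N(I)$ be the fraction of eigenvalues in $I$. Since $\operatorname{tr}\Pi_\lambda=1$ and the vertices are exchangeable, the choice $F=\operatorname{sgn}\xi'$ gives
$$\mathbb EX_N(I)=\int_I\mathbb E\big[f(\xi)\operatorname{sgn}\xi'\big]\,dE\le\|f\|_\infty|I| .\tag{S17}$$
For $I\subset\{g<g_c\}$, Proposition A and dominated convergence give $\mathbb EX_N(I)\to\int_I\rho_0$.

For compact $I$, weak convergence gives $X_N(I)\le\mu_g(I)+o(1)$ in probability. If $I\subset\{g<g_c\}$, we combine this with (S15) and find that $\mu_g(I)=\int_I\rho_0$ and $X_N(I)\to\mu_g(I)$ in $L^1$. If $I\subset\{g>g_c\}$, we find that $\mu_g(I)=0$ and $X_N(I)\to0$. Inner regularity and the bound in (S17) extend these conclusions to Borel sets. For regular $g$ the set $\{g=g_c\}$ is Lebesgue null, which proves (a) and (b).

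*Part (c).* The vectors $G(\cdot,1)/G(1,1)$ and $G(1,\cdot)/G(1,1)$ do not depend on $V_1$. When $V_1=\xi(E)$ they are the right and left eigenvectors, and their pairing is $\xi'(E)$. Let $F_\ell(E)$ indicate that they fail the conditions for $\ell$-localization at vertex 1.

Since $\sum_x|\Pi_\lambda(x,x)|\ge1$, (S16) bounds the expected fraction of eigenvalues in $\{g<g_c\}$ that are not $\ell$-localized by
$$\|f\|_\infty\int\mathbf 1\{g<g_c(E)\}\,\mathbb EF_\ell(E)\,dE .$$
The integral runs over a fixed bounded interval that contains the real spectrum. By Proposition A and Fatou's lemma it vanishes when $N\to\infty$ and then $\ell\to\infty$. The other real eigenvalues number $o(N)$ by (b).

*Part (d).* By (b) and weak convergence, the fraction of eigenvalues with $0<|\operatorname{Im}\lambda|\le y$ is at most $\mu_g\{0<|\operatorname{Im}z|\le y\}+o(1)$. This is arbitrarily small for small $y$.

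Let $\lambda$ be $\ell$-localized at $x$ with $|\operatorname{Im}\lambda|>y$. At $z=\lambda$ the spectral theorem gives $\eta a_x\ge\ell^{-2}$ and $\eta b_x\ge\ell^{-2}$. On a tree, however, $|\operatorname{Im}Z|\ge y$, so
$$ab=\frac{AB}{(AB+|Z|^2)^2}\le\frac1{4y^2}.$$
Choose $\eta<y/\ell^2$. By locality, a ball of some radius $r(y,\ell)$ around $x$ must contain a cycle. Only $o(N)$ vertices have this property.

Finally, suppose that two distinct eigenvalues are $\ell$-localized at the same vertex. Then $\chi^T\psi'=0$ and $|\chi^T\psi|\ge1/\ell$, so $\|\psi-\psi'\|_1\ge\ell^{-2}$. Vectors that satisfy the exponential bound form a totally bounded set, uniformly in the graph. Each vertex therefore carries at most $C(\ell)$ such eigenvalues. This proves (d). ∎
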